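\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vX}{\bm{X}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vC}{\bm{C}}
\newcommand{\vU}{\bm{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remarks}{Remarks}

\title{Optimal Tensor Recovery Beyond the Dimension:\\ Adaptive Contractions Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Rao and Tang showed that an $n\times n\times n$ tensor of CP rank $r\le n$ with linearly independent factors can be recovered efficiently from $O(nr)$ separable linear measurements. They asked what happens when the rank exceeds the dimension. For tensors with Gaussian factors, we show that the answer depends on adaptivity. With $O(\log n)$ rounds of adaptivity, $(3+o(1))nr$ separable measurements suffice for exact recovery in polynomial time up to rank $n^{6/5-\varepsilon}$. This is asymptotically the number of parameters. For order $K\ge5$, $(K+o(1))nr$ measurements suffice up to rank $n^{\lfloor\sqrt{K-1}\rfloor-\varepsilon}$. In contrast, for \emph{every} non-adaptive design of $r^{2-\varepsilon}$ linear measurements, polynomial estimators of degree up to $r^{\Omega(1)}$ do asymptotically no better than the zero estimator. For third order tensors we locate the non-adaptive threshold exactly: it is $r^{2-2/D}n^{3/D}$ at each degree $D$ that is a power of three.
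\end{abstract}

\section{Introduction}

Many data sets in signal processing and machine learning are modeled as sums of rank one tensors. A tensor of order $K$, dimension $n$ and (CP) rank $r$ has $n^K$ entries but only about $Knr$ parameters. One would like to recover it in polynomial time from about that many linear measurements. Shah, Rao and Tang \cite{SRT} achieved this for $r\le n$ by designing the measurements. Their \emph{separable} measurements reveal a few matrix contractions of the tensor, and Leurgans' algorithm \cite{LRA} then finds the factors.

The rank of a tensor can be polynomially larger than its dimension. Contractions then have full rank, and the method of \cite{SRT} no longer applies. Extending it to this \emph{intermediate rank}, or overcomplete, setting is an open problem stated in \cite[Section 6]{SRT}. We study the problem in the usual average case model of overcomplete tensors,
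\begin{equation}\label{eq:model}
\vX=\sum_{i=1}^r u_i^1\otimes\cdots\otimes u_i^K,\qquad u_i^k\sim\mathcal N(0,I_n)\ \text{independent},
\end{equation}
where $K\ge3$ is fixed, $r\ge n$ is known, and $n\to\infty$. A measurement is a number $\langle\vA,\vX\rangle$. Measurements are \emph{adaptive} if $\vA$ may depend on earlier outcomes. Put
\[
\alpha_3=\alpha_4=6/5,\qquad \alpha_K=\lfloor\sqrt{K-1}\rfloor\quad(K\ge5).
\]
Our results are the following.

\begin{itemize}
\item \textbf{Sample complexity:} For $r\le n^{\alpha_K-\varepsilon}$, a polynomial time algorithm recovers $\vX$ exactly from $(K+o(1))nr$ separable measurements taken in $O(\log n)$ rounds (Theorems \ref{thm:third} and \ref{thm:high}). The leading constant matches the parameter count. Since $\alpha_K\to\infty$, every polynomial rank is reached at some fixed order.

\item \textbf{Factorization:} The algorithm returns all $r$ rank one terms.

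\item \textbf{A barrier for all non-adaptive designs:} Let $r\le n^{K/2}$. No non-adaptive design of $r^{2-\varepsilon}$ measurements, separable or not, allows a polynomial of degree $r^{\varepsilon/(20K)}$ to explain a constant fraction of the variance of $\vX$ (Theorem \ref{thm:lower}). In this computational model, order-optimal non-adaptive recovery therefore cannot go polynomially beyond the range $r\le n$ of \cite{SRT}.

\item \textbf{Sharpness of the barrier:} For $K=3$ and $D$ a power of three, the number of non-adaptive measurements that degree $D$ polynomials need is of order $r^{2-2/D}n^{3/D}$ (Theorem \ref{thm:sharp}).
\end{itemize}

The barrier is computational, since $Knr$ generic non-adaptive measurements determine $\vX$ \cite{BGMV}. It is proved for low-degree polynomials, a standard proxy for efficient estimators \cite{SW,Wein}. We do not prove a lower bound against all polynomial time algorithms.

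The difficulty for the algorithm is that it may spend only $o(n)$ measurements on locating each component, while the operations that distinguish components cost more than $r$ measurements each. We share this cost among many components. By repeated contraction we build a \emph{selector}, a combination of the components whose weight sits on a small random subset of them. In the third order case we build two families of about $\sqrt r$ selectors, each carrying about $\sqrt r$ components. Contracting $\vX$ with one selector from each family multiplies their weights, and so intersects the two subsets. Every component ends up alone in some intersection.

\subsection{Related Work and Key Differences}

Designed and adaptive sampling are well understood at low rank \cite{SRT,KS,Zhang,HIKW}. For example, Haselby, Iwen, Karnik and Wang \cite{HIKW} use $O(nr\log r+Knr)$ adaptive entries when two factor matrices have full column rank. For $r>n$ these methods either do not apply or read the whole tensor.

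Random third order tensors can be decomposed in polynomial time up to rank $n^{3/2}/\mathrm{polylog}(n)$ \cite{MSS,KP}; see \cite{JMX} for subexponential algorithms beyond this. They can be completed from $\tilde O(rn^{3/2})$ random entries, approximately \cite{BM,MS} and exactly \cite{KP}. The best bound we can extract from earlier work is $\tilde O(r^2)$: decompose a corner of side $\tilde O(r^{2/3})$ by \cite{KP}, and extend the factors by linear algebra. For higher orders, Leurgans' algorithm on grouped modes \cite{BCMV} gives $O(r^2)$ in the same way. To our knowledge, no order-optimal bound was known for efficient recovery at any rank $n^{1+\Omega(1)}$ and fixed order. Table \ref{tab} gives a comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Reference} & \textbf{Sample complexity} & \textbf{Rank} & \textbf{Key features}\\
\hline
\cite{SRT} & $O(nr)$ & $r\le n$ & non-adaptive, independent factors\\
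\cite{HIKW} & $O(nr\log r)$ & $r\le n$ & adaptive entries, incoherence\\
\cite{KP} & $\tilde O(rn^{3/2})$ & $r\le n^{3/2-\varepsilon}$ & random entries, random factors\\
\cite{KP} on a corner & $\tilde O(r^2)$ & $n\le r\le n^{3/2-\varepsilon}$ & non-adaptive, random factors\\
Theorem \ref{thm:third} & $(3+o(1))nr$ & $n\le r\le n^{6/5-\varepsilon}$ & adaptive, random factors\\
Theorem \ref{thm:lower} & at least $r^{2-o(1)}$ & $r\le n^{3/2}$ & any non-adaptive design, low degree\\
\hline
\end{tabular}
\caption{Efficient recovery of third order tensors.}\label{tab}
\end{table}

Several of our ingredients have precedents. Our third order step uses a rectangular version of the sum of Kronecker products of slices from \cite{HSSS}. Isolation by intersecting random subsets is familiar from sparse recovery. Local refinement by power iteration, followed by removal of the residual under a spectral norm constraint, follows \cite{AGJ}, and the final extension along fibers follows \cite{HIKW}. The new element is the construction of selectors within a budget of $o(nr)$ measurements.

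The closest lower bound is due to Wein \cite{Wein}. He showed that low-degree polynomials of the \emph{whole} tensor cannot estimate a distinguished hypercube component when $r\gg n^{K/2}$. As in \cite{Wein,SoW}, we use a dual certificate written in the underlying independent variables. An arbitrary design offers no combinatorial structure, so we obtain the certificate from the mean parametrization of an exponential family and bound it in a Schatten norm. Our matching estimator is a tensor network, in the spirit of \cite{MW,Wein}.

Section \ref{sec:approach} develops the parts of the algorithm common to all orders. Sections \ref{sec:third} and \ref{sec:high} treat third and higher order tensors. Section \ref{sec:nonadaptive}, which can be read on its own, treats non-adaptive measurements. Section \ref{sec:conc} lists open problems.

\section{Approach and Basic Results}\label{sec:approach}

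Constants $C,c>0$ depend only on $K$ and $\varepsilon$. We write $x\lesssim y$ if $x\le(\log n)^Cy$. An event holds \emph{with high probability} (w.h.p.) if it has probability $1-o(1)$. The entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean or spectral norm. We use two facts about a polynomial $f$ of degree $d$ in independent standard Gaussians \cite[Theorem 5.10]{Janson}, \cite{CW}:
\begin{equation}\label{eq:gauss}
\|f\|_{L^q}\le(q-1)^{d/2}\|f\|_{L^2}\quad(q\ge2),\qquad
\Pr\big(|f|\le t\|f\|_{L^2}\big)\le Cd\,t^{1/d}.
\end{equation}

An algorithm \emph{recovers $\vX$ exactly in polynomial time} if, from one finite set of measurements, it computes the $r$ rank one terms to any requested accuracy $2^{-P}$ with $\mathrm{poly}(n,P)$ arithmetic operations. The measurements do not depend on $P$.

In Sections \ref{sec:approach}--\ref{sec:high} we assume $n\le r\le n^{\alpha_K-\varepsilon}$. Set
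\[
(\kappa,j)=(3,2)\ \text{ if }K\le4,\qquad j=\alpha_K,\ \ \kappa=j^2+1\ \text{ if }K\ge5.
\]
The entries of $\vX$ whose last $K-\kappa+1$ indices coincide form a tensor of order $\kappa$, with last factors $u_i^\kappa\circ\cdots\circ u_i^K$. We call it the \emph{working tensor}. Its factor entries are independent and symmetric, with variance one and bounded fourth moments. Only the last step of the algorithm looks outside it. Fix $\eta>0$ sufficiently small in terms of $K$ and $\varepsilon$, and put
\begin{equation}\label{eq:param}
s=\lceil n^{1-2\eta}\rceil,\qquad \rho=r/s,\qquad \xi=(rn^\eta)^{-1/j},\qquad L=(\log n)^K.
\end{equation}
Then $s\le r\le s^{\alpha_K-\varepsilon/2}$.

\subsection{Separable Measurements and Contractions}

We call a measurement \emph{separable} if $\vA$ is the outer product of a vector in one mode with a tensor in the other modes. For $K=3$ these are the rows of the separable operators of \cite{SRT}; for larger $K$ our notion is somewhat weaker than theirs. Each measurement below either has rank one or fixes an index, so it is separable.

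A \emph{block} $I$ is a subset of $[n]$ assigned to one mode of the working tensor. Distinct blocks are always disjoint. Let $F_I\in\R^{|I|\times r}$ be the factor matrix of that mode, restricted to $I$ and divided by $\sqrt{|I|}$, and let $G_I=F_I^TF_I$. Whenever we contract over $I$ or read entries on $I$, we divide by $\sqrt{|I|}$, so that $F_I$ is the matrix that appears. Distinct blocks give independent matrices. We obtain fresh randomness at each step by moving to new blocks.

\begin{lemma}\label{lem:gram}
Let $x,y\in\R^r$ be fixed.
\begin{enumerate}
\item[(a)] If $|I|=d$, then $\E G_I=I_r$ and $\E\big(x^T(G_I-I_r)y\big)^2\le C\|x\|^2\|y\|^2/d$.
\item[(b)] If $G$ is the entrywise product of the matrices $G_I$ of $j$ blocks of size $d$, then $\E G=I_r$ and $\E\big((G-I_r)y\big)_l^2\le Cy_l^2/d+\|y\|^2/d^j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The form $x^TG_Iy$ is an average of $d$ independent copies of $\langle x,f\rangle\langle y,f\rangle$, where $f$ is isotropic and $\E\langle x,f\rangle^4\le C\|x\|^4$. This gives (a). In (b), the entries of row $l$ of $G-I_r$ are uncorrelated by sign symmetry. The diagonal entry has variance $O(1/d)$, and the others have variance $d^{-j}$.
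\end{proof}

\subsection{Selectors}

Our intermediate objects are described by coefficient matrices $\Omega\in\R^{r\times r}$, which the algorithm does not know. Put
\[
H_l(\Omega)=\|\Omega e_l\|^2+\|\Omega^Te_l\|^2,\qquad \bar H(\Omega)=\frac1r\sum_lH_l(\Omega)=\frac2r\|\Omega\|_F^2 .
\]
A \emph{marker} is a coordinate $b\in[n]$ that lies in no block. A \emph{multiplier} at $b$ is a vector $\lambda\in\R^r$ of the form $\lambda_l=\prod_{k\in M}u_l^k(b)$, for some $M\subseteq[K]$. We write $\Lambda=\diag(\lambda)$.

\begin{definition}
A \emph{move} with multiplier $\lambda$ maps $\Omega$ to a matrix $\Omega'$, using blocks on which $\Omega$ does not depend and treating the $r$ components symmetrically. We require that, given $\Omega$ and $\lambda$ with $\|\lambda\|_\infty\le L$, the matrix $\Delta=\Omega'-\Lambda(\Omega\circ I_r)$ satisfies
\begin{equation}\label{eq:move}
\E\Delta=0,\qquad \E H_l(\Delta)\le\zeta\big(H_l(\Omega)+\bar H(\Omega)\big)\ \text{ for all }l,\qquad\text{where }\zeta\lesssim n^{-\eta}.
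\end{equation}
\end{definition}

Fix a set $M$ of size $p\ge1$, and call its multiplier $\lambda$ \emph{principal}. Let $J=O(\log n)$ be the least integer with $2^{p+3}e^{-pJ}\le\xi$. A \emph{chain} at $b$ starts from $\Omega_0=\diag(\lambda^0)$, for some multiplier $\lambda^0$ at $b$. It makes $J$ moves with multiplier $\lambda$, followed by at most four moves with arbitrary multipliers at $b$. We call the final matrix $\Omega$ a \emph{selector}. Given the entries at $b$, its mean is $\diag(w)$, where $w$ is the entrywise product of all the multipliers used.

We say that $b$ is \emph{good for $i$} if $|u_l^k(b)|\le\log n$ for all $l,k$, if $|u_i^k(b)|\ge1$ for all $k$, and if
\begin{equation}\label{eq:good}
\frac1r\sum_l\max(1,|\lambda_l|)^{2J}\le\xi\lambda_i^{2J}.
\end{equation}
A \emph{family} is a list of $\nu=\lceil L/\xi\rceil$ markers.

\begin{lemma}\label{lem:selector}
Fix $i$. With high probability a family contains a marker that is good for $i$. Conditionally on $b$ being the first such marker, the selector at $b$ satisfies
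\[
\E H_i(\Omega/w_i-e_ie_i^T)\lesssim n^{-\eta},\qquad \E H_l(\Omega/w_i)\lesssim\xi\quad(l\ne i).
\]
In particular $\E\|\Omega/w_i\|_F^2\lesssim\xi r$.
\end{lemma}
\begin{proof}
\emph{Existence.} With probability at least $c(e^{-J}/\sqrt J)^p\ge c\,\xi(\log n)^{-K/2}$, we have $|u_i^k(b)|\ge\sqrt{2J}$ for $k\in M$ and $|u_i^k(b)|\ge1$ for the other $k$. Then $\lambda_i^{2J}\ge(2J)^{pJ}$. Since $(2J-1)!!\le2(2J/e)^J$,
\[
\E\max(1,|\lambda_l|)^{2J}\le2^{p+1}e^{-pJ}(2J)^{pJ}\le\tfrac\xi4(2J)^{pJ}.
\]
So, independently and with probability at least $1/2$, the indices $l\ne i$ contribute at most $\frac\xi2(2J)^{pJ}$ to the left side of \eqref{eq:good}. The index $i$ contributes $\lambda_i^{2J}/r\le\frac\xi2\lambda_i^{2J}$. The bound $\log n$ on the entries fails with probability $n^{-\omega(1)}$. Each marker is therefore good with probability at least $c\,\xi(\log n)^{-K/2}$. The $\nu$ markers are independent, so the first claim follows.

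\emph{Second moments.} Condition on the entries at a good marker. Put
\[
\gamma_l=(1+\zeta)\max(1,\lambda_l^2),\qquad m_t=\frac1r\sum_l\gamma_l^t,\qquad h_t(l)=\E H_l(\Omega_t),\qquad \bar h_t=\E\bar H(\Omega_t).
\]
Each $H_l$ is a quadratic form and $\E\Delta=0$. Hence \eqref{eq:move} gives $h_{t+1}(l)\le\gamma_lh_t(l)+\zeta\bar h_t$ for $t<J$, and so
\begin{equation}\label{eq:unroll}
h_t(l)\le2L^2\gamma_l^t+\zeta\sum_{v<t}\gamma_l^{t-1-v}\bar h_v\qquad(t\le J).
\end{equation}
By Chebyshev's sum inequality, $m_{t-1-v}m_v\le m_{t-1}\le m_t$. We average \eqref{eq:unroll} over $l$ and use $3\zeta J\le1$. Induction then gives $\bar h_t\le3L^2m_t$.

By \eqref{eq:good}, $m_J\le\xi\gamma_i^J$. Thus $m_v\le m_J^{v/J}\le\gamma_i^v$, and \eqref{eq:unroll} gives $h_t(i)\le3L^2\gamma_i^t$. The quantity $g_t=\E H_i(\Omega_t-\E\Omega_t)$ therefore satisfies $g_0=0$ and $g_{t+1}\le\gamma_ig_t+6\zeta L^2\gamma_i^t$. Since $\gamma_i^J\le2\lambda_i^{2J}$, we obtain
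\[
h_J(i)\lesssim\lambda_i^{2J},\qquad \bar h_J\lesssim\xi\lambda_i^{2J},\qquad g_J\lesssim n^{-\eta}\lambda_i^{2J}.
\]
By \eqref{eq:move}, each remaining move preserves these three bounds up to a factor $O(L^2)$. Also $|w_i|\ge|\lambda_i|^J$. This proves the bounds on $H_i$ and on the Frobenius norm.

Finally, the event that $b$ is the first good marker is invariant under permutations of the components other than $i$. Given this event, $\E H_l(\Omega/w_i)$ is the same for all $l\neq i$, so it is $\lesssim\xi$.
\end{proof}

\subsection{High Level Approach}

Reserve one block of size $s$ in each mode of the working tensor, with matrices $F^1,\dots,F^\kappa$. These blocks define the \emph{core}
\[
\vC=\sum_l\sigma_l\,a_l^1\otimes\cdots\otimes a_l^\kappa ,
\]
where $a_l^k$ is the $l$th column of $F^k$ scaled to unit length. Let $A^k$ be the matrix with columns $a_l^k$. We regard $\vC$ as a multilinear form.

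\begin{definition}\label{def:search}
A \emph{search} is a polynomial time procedure with the following properties.
\begin{enumerate}
\item It uses $\lesssim s$ coordinates outside the core, and makes $\lesssim rsn^\eta$ separable measurements in $O(\log n)$ rounds.
\item It outputs $\lesssim rn^\eta$ tuples $(F^1\theta^1,\dots,F^\kappa\theta^\kappa)$. The vectors $\theta^k\in\R^r$ depend only on the factor entries at the coordinates in item 1.
\item For each fixed $i$, with probability at least $1/2$, some tuple satisfies $\|\theta^k/c_k-e_i\|\le n^{-\eta/4}$ for all $k$, with scalars $c_k\ne0$.
\end{enumerate}
\end{definition}

Sections \ref{sec:third} and \ref{sec:high} build searches from selectors. Here we show that a search is enough. We first record the geometry of the core. Put $\mu=(\log n)^{C_0}/\sqrt s$ and $\tilde\rho=(\log n)^{C_0}\rho$, for a large constant $C_0$.

\begin{lemma}\label{lem:core}
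With high probability the following hold for every $k$.
\begin{enumerate}
\item[(a)] $|\sigma_l-1|\le\mu$, $\ |\langle a_l^k,a_{l'}^k\rangle|\le\mu$ for $l\ne l'$, and $\|A^k\|^2\le\tilde\rho$.
\item[(b)] Uniformly over unit vectors $v$, the vector $z=(A^k)^Tv$ satisfies $\|z\|_\kappa^\kappa\le\|z\|_\infty^{\kappa-2}+o(1)$.
\item[(c)] The matrix $\Psi_0^k$ with entries $1_{l\ne i}\prod_{k'\ne k}\langle a_l^{k'},a_i^{k'}\rangle$ has norm $o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b), condition on all Gaussians in the core being at most $\log n$ in absolute value. The factor entries remain independent and symmetric. They are bounded by $L$ and have variance $1-n^{-\omega(1)}$. Hoeffding's inequality bounds the column norms and inner products. By \cite[Theorem 4.6.1]{Ver}, any fixed $t$ columns of $F^k$ have spectral norm at most $1+CL^2(\sqrt t+x)/\sqrt s$ with probability at least $1-2e^{-x^2}$. Taking $t=x^2=r$ completes (a).

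Now take $t=\lfloor s/(L^4\log^2n)\rfloor$ and $x^2=2t\log r$. By a union bound, every $t$ columns of $A^k$ have norm at most $1+o(1)$. So the $t$ largest entries of $z$ have sum of squares at most $1+o(1)$. The other entries are at most $\sqrt{2/t}$ in absolute value. They contribute at most $(2/t)^{(\kappa-2)/2}\tilde\rho\lesssim r/s^{\kappa/2}$ to $\|z\|_\kappa^\kappa$. Since $\alpha_K<\kappa/2$, this proves (b).

For (c) we may replace $A^{k'}$ by $F^{k'}$, and we use the unconditioned law. In one mode, $\E[G_{l_1l_2}G_{l_2l_3}G_{l_3l_4}G_{l_4l_1}]$ equals $s^{-3}$ when the four indices are distinct. It is $O(s^{-2})$ whenever consecutive indices differ. The expected trace of the fourth power of the matrix is thus at most $r^4s^{-3(\kappa-1)}+Cr^3s^{-2(\kappa-1)}=o(1)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Recovery from a search}\label{alg}
\begin{algorithmic}[1]
\STATE Run $\lceil\log^2n\rceil$ searches in parallel on disjoint coordinates. Scale all output vectors to unit length.
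\STATE Discard the tuples with $|\vC(v^1,\dots,v^\kappa)|<1-1/\log n$. Of the rest, keep a maximal set whose first vectors have pairwise inner products at most $1/2$ in absolute value. Stop unless $r$ tuples remain.
\STATE For each tuple, repeat $\lceil\log_2n\rceil$ times: simultaneously for all $k$, replace $v^k$ by the normalized contraction of $\vC$ with the other $\kappa-1$ vectors.
\STATE Take the $\kappa rs$ measurements \eqref{eq:data}, and compute the core factors by the iteration \eqref{eq:fix}.
\STATE Read $r$ fibers of $\vX$ in each of its $K$ modes, and solve for the full factors.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:meta}
Given a search, Algorithm \ref{alg} recovers $\vX$ exactly in polynomial time, with high probability. It makes $Knr+O(n^{1-\eta/2}r)$ separable measurements in $O(\log n)$ rounds.
\end{proposition}
\begin{proof}
Steps 1--4 make $\lesssim rsn^\eta$ measurements and Step 5 makes $Knr$. We prove correctness on the event of Lemma \ref{lem:core}.

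\emph{Step 1.} The searches succeed independently. So w.h.p.\ every $i$ has a tuple as in item 3 of Definition \ref{def:search}. The core is independent of $e=\theta^k/c_k-e_i$, and each entry of $F^ke$ has variance $\|e\|^2/s$. By \eqref{eq:gauss}, $\|F^ke\|\lesssim\|e\|$ except with probability $n^{-\omega(1)}$. Hence every $i$ has a tuple with $v^k$ within $n^{-\eta/5}$ of $\pm a_i^k$ for all $k$.

\emph{Step 2.} For unit vectors $v^k$, put $z^k=(A^k)^Tv^k$. H\"older's inequality and (b) give
\[
|\vC(v^1,\dots,v^\kappa)|\le(1+\mu)\prod_k\|z^k\|_\kappa\le1+o(1).
\]
So $\vC$ is $O(1)$-Lipschitz on tuples of unit vectors. Also $\vC(a_i^1,\dots,a_i^\kappa)=\sigma_i+O(r\mu^\kappa)=1+O(n^{-c})$. The tuples found in Step 1 therefore pass the test.

Conversely, if a tuple passes, then every $\|z^k\|_\kappa$ is $1\pm o(1)$, and (b) gives $\|z^k\|_\infty\ge1-o(1)$. Thus $z^k$ is within $o(1)$ of some $\pm e_{i_k}$ in $\ell_\kappa$. By H\"older's inequality, the value of $\vC$ would be $o(1)$ if the $i_k$ were not all equal. It follows that Step 2 keeps exactly one tuple for each $i$, and that it is within $o(1)$ of $(\pm a_i^k)_k$.

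\emph{Step 3.} Let $\tau=r^{1/\kappa}\mu\le n^{-c}$. Suppose that each $v^k$ is within $x=o(1)$ of $\pm a_i^k$. By (a) and (b), the entries of $z^k$ other than the $i$th have $\ell_\kappa$ norm at most $\tau+2x$. In the contraction with $\kappa-1$ of the vectors, term $i$ has coefficient at least $1/2$ in absolute value. Pairing the other terms with a unit vector and applying H\"older's inequality bounds the norm of their sum by $C(\tau+x)^{\kappa-1}$. So one repetition replaces $x$ by at most $x/2+C\tau^{\kappa-1}$. The final distance is at most $\delta:=C(\mu+\tau^{\kappa-1})$. We claim that
\begin{equation}\label{eq:small}
\tilde\rho\,\delta^{\kappa-2}=o(1).
\end{equation}
Write $r=s^a$. Then $\tilde\rho\mu^{\kappa-2}\lesssim s^{a-\kappa/2}$ and $\tilde\rho\tau^{(\kappa-1)(\kappa-2)}\lesssim s^{e(a)}$, where
\[
e(a)=a-1-(\kappa-1)(\kappa-2)\left(\tfrac12-\tfrac a\kappa\right).
\]
This function is increasing. For $\kappa=3$ we have $e(6/5)=0$. For $\kappa=j^2+1$ we have $e(j)=j-1-\frac{j^2(j^2-1)}{2(j^2+1)}(j-1)^2<0$. Since $a\le\alpha_K-\varepsilon/2$, \eqref{eq:small} follows.

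\emph{Step 4.} Call the resulting tuples $(v_i^k)_k$, and choose the sign of $v_i^1$ so that $\vC$ is positive on the tuple. After changing an even number of signs in each term of $\vC$, we have $\|v_i^k-a_i^k\|\le\delta$. By convex programming, find matrices $T^k$ with columns $t_i^k$ such that $\|t_i^k-v_i^k\|\le2\delta$ and $\|T^k\|^2\le2\tilde\rho$. The matrix $A^k$ is strictly feasible. Measure the matrices $D^k$ with columns
\begin{equation}\label{eq:data}
d_i^k=\vC(t_i^1,\dots,t_i^{k-1},\,\cdot\,,t_i^{k+1},\dots,t_i^\kappa).
\end{equation}
For $\kappa$-tuples $B$ and $Y$ of $s\times r$ matrices, define
\[
\Psi^k(B)_{li}=1_{l\ne i}\prod_{k'\ne k}\langle b_l^{k'},t_i^{k'}\rangle,\qquad
R(B)^k=B^k\Psi^k(B),\qquad
\varphi(Y)_i^k=\frac{y_i^k}{\langle y_i^k,t_i^k\rangle^{(\kappa-1)/\kappa}}.
\]
Let $c_i=\big(\sigma_i\prod_k\langle a_i^k,t_i^k\rangle\big)^{1/\kappa}=1+O(\delta)$. Let $B_*$ have columns $c_ia_i^k/\langle a_i^k,t_i^k\rangle$, and let $Y_*$ have these columns multiplied by $c_i^{\kappa-1}$. Then $B_*$ consists of factors of $\vC$, $\varphi(Y_*)=B_*$, and $D=Y_*+R(B_*)$. For a suitable constant $C_1$, the tuple $Y_*$ lies in the known convex set
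\[
\mathcal Y=\{Y:\ \|y_i^k-t_i^k\|\le C_1\delta,\ \ \|Y^k\|^2\le4\tilde\rho\ \text{ for all }i,k\}.
\]
So $Y_*$ is a fixed point of
\begin{equation}\label{eq:fix}
Y\ \longmapsto\ \mathrm{Proj}_{\mathcal Y}\big(D-R(\varphi(Y))\big).
\end{equation}
We show that this map is a contraction of $\mathcal Y$ in Frobenius norm.

Say that a matrix is \emph{near} $A^k$ if its columns are within $O(\delta)$ of those of $A^k$ and its squared norm is $O(\tilde\rho)$. The matrices $A^k$, $T^k$ and $\varphi(Y)^k$ with $Y\in\mathcal Y$ are near $A^k$, and $\varphi$ is $O(1)$-Lipschitz on $\mathcal Y$. If $M$ and $M'$ are near $A^k$, then $M^TM'$ has off-diagonal entries $O(\delta)$, and its rows and columns have norm $O(\sqrt{\tilde\rho})$.

Consider changing one matrix of $B$ by $E$, with all matrices near the true ones. A change in $B^{k'}$ with $k'\ne k$ changes $\Psi^k(B)$ by $O(\delta^{\kappa-2}\sqrt{\tilde\rho})\|E\|_F$ in Frobenius norm. It therefore changes $R(B)^k$ by $O(\tilde\rho\delta^{\kappa-2})\|E\|_F$. A change in $B^k$ changes $R(B)^k$ by at most $\|\Psi^k(B)\|\,\|E\|_F$.

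To bound $\|\Psi^k(B)\|$, replace the matrices $B^{k'}$ and $T^{k'}$ by $A^{k'}$ one at a time. This writes $\Psi^k(B)-\Psi_0^k$ as a sum of $2\kappa-2$ terms, each of the form $V\circ N$ or its transpose. Here $V=E^TM$, where $E$ has columns of norm $O(\delta)$ and $\|M\|^2=O(\tilde\rho)$. So the rows of $V$ have norm $O(\delta\sqrt{\tilde\rho})$. The matrix $N$ is the off-diagonal part of an entrywise product of $\kappa-2$ matrices $M^TM'$. So its columns have norm $O(\delta^{\kappa-3}\sqrt{\tilde\rho})$. By Cauchy--Schwarz, $\|V\circ N\|$ is at most the largest row norm of $V$ times the largest column norm of $N$. Now \eqref{eq:small} and (c) give $\|\Psi^k(B)\|=o(1)$.

Projection is non-expansive, so \eqref{eq:fix} has Lipschitz constant $o(1)$. Its iterates, started at $T$, converge geometrically to $Y_*$. Each projection is a convex program, and errors in solving it do not accumulate under a contraction.

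\emph{Step 5.} Fix a mode $k$ of $\vX$. In the $\kappa-1$ working modes that do not contain $k$, choose $r$ distinct tuples of core indices. This is possible because $r\le s^{\kappa-1}$. If $k$ was merged with other modes, fix their indices at one core coordinate. The resulting $r$ fibers form the matrix $[u_1^k,\dots,u_r^k]\,\Gamma Q^T$. Here $\Gamma$ is diagonal, and $Q\in\R^{r\times r}$ consists of products of entries of $B_*$.

Up to polynomially bounded scalings, the columns of $Q$ are independent, and the entries of a column are orthonormal Gaussian polynomials of degree at most $K$. By \eqref{eq:gauss}, w.h.p.\ each column is at distance at least $n^{-C}$ from the span of the others, and each $|\Gamma_{ll}|\ge n^{-C}$. So the system has polynomial condition number and yields each $u_i^k$ up to scale. Comparison with the $i$th term of the core fixes the scale of $u_i^1\otimes\cdots\otimes u_i^K$.
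\end{proof}

\section{Sample Complexity Results: Third Order Case}\label{sec:third}

Let $\kappa=3$ and $j=2$. A vector in $\R^s$ is too short to carry $r$ independent weights, and an $s\times s$ matrix is too expensive to update. We therefore use thin matrices. Put
\[
\beta=\lceil\rho^3n^\eta\rceil .
\]
Since $\rho^6/r=r^5/s^6\le s^{-5\varepsilon/2}$, we have $\beta\le\sqrt r\le s$. Call blocks of size $s$ \emph{long} and blocks of size $\beta$ \emph{thin}. A \emph{state of type $(q,t)$} is a known matrix
\[
Z=F_I\,\Omega\,F_{I'}^T\in\R^{s\times\beta},
\]
where $I$ is a long block in mode $q$, $I'$ is a thin block in mode $t$, and $\Omega$ depends on neither block.

\subsection{Moves via Contractions}

Choose a mode $k\ne q$, and let $q'$ be the mode other than $q$ and $k$. Choose a mode $\ell\notin\{q',t\}$. We update $Z$ in two rounds.

First, contract the working tensor with each column of $Z$ in mode $q$, fix the index of mode $k$ at the marker $b$, and read the result on a new long block $I_2$ in mode $q'$. This takes $s\beta$ measurements and gives
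\[
Z_1=F_{I_2}\,\Lambda G_I\Omega\,F_{I'}^T,
\]
where $\lambda$ lists the factor entries of mode $k$ at $b$.

For the second round take three new blocks: a long block $I_3$ in mode $\ell$, a long block $I_4$ in the mode other than $q'$ and $\ell$, and a thin block $I''$ in the mode other than $t$ and $\ell$. For $h\in I_3$, let $D_h$ be the diagonal matrix holding row $h$ of $F_{I_3}$. The matrices
\[
T_h=F_{I_4}D_hF_{I_2}^T,\qquad S_h=F_{I'}D_hF_{I''}^T
\]
are parts of slices of the working tensor. We read all the $S_h$. This takes $s\beta^2$ measurements, which do not depend on $b$ or $Z$. We do not read the $T_h$. Instead we measure the $s\beta$ entries of
\begin{equation}\label{eq:step}
Z'=\sum_hT_hZ_1S_h=F_{I_4}\,\Omega'\,F_{I''}^T,\qquad
\Omega'=\big(G_{I_2}\Lambda G_I\,\Omega\,G_{I'}\big)\circ G_{I_3}.
\end{equation}
Each entry is a known linear functional of the slice at one index of $I_4$.

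\begin{lemma}\label{lem:move3}
The map $\Omega\mapsto\Omega'$ in \eqref{eq:step} is a move with multiplier $\lambda$.
\end{lemma}
\begin{proof}
The four Gram matrices are independent with mean $I_r$, so $\E\Delta=0$. Let $R_l$ and $C_l$ be the squared norms of row $l$ and column $l$ of $\Omega$, and let $S=\|\Omega\|_F^2$. Put $E_1=G_I-I_r$, $E_2=G_{I_2}-I_r$, $E'=G_{I'}-I_r$, and
\[
\Gamma=E_2\Lambda+\Lambda E_1+E_2\Lambda E_1 .
\]
Lemma \ref{lem:gram}(a) gives $\E\|E_1y\|^2\le C\rho\|y\|^2$, and then $\E(\Gamma y)_l^2\lesssim\rho\|y\|^2/s$, for fixed $y$. We have $\Omega'=(\Lambda\Omega+N)\circ G_{I_3}$ with $N=\Gamma\Omega+\Lambda\Omega E'+\Gamma\Omega E'$. Since $\E(\Omega E')_{ll'}^2\le CR_l/\beta$,
\[
v_{ll'}:=\E N_{ll'}^2\lesssim\frac{\rho\,C_{l'}}s+\frac{R_l}\beta+\frac{\rho S}{s\beta}.
\]
Taking the expectation over $G_{I_3}$ gives
\[
\E\Delta_{ll}^2\lesssim v_{ll}+\Omega_{ll}^2/s,\qquad
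\E\Delta_{ll'}^2\lesssim(v_{ll'}+\Omega_{ll'}^2)/s\quad(l\ne l').
\]
We sum over row $l$ and column $l$, using $r=\rho s$ and $\beta\le s$. The result is
\[
\E H_l(\Delta)\lesssim\frac{\rho^2}\beta(R_l+C_l)+\frac{\rho^3}\beta\cdot\frac Sr\le n^{-\eta}\big(H_l(\Omega)+\bar H(\Omega)\big).\qedhere
\]
\end{proof}

A chain starts by reading an $s\times\beta$ part of the mode 3 slice at $b$. This is a state of type $(1,2)$ whose coefficient matrix is diagonal and given by a multiplier. The $J$ principal moves use $k=\ell=3$, and alternate between the types $(1,2)$ and $(1,1)$.

The final type can be prescribed. One move takes $(q,q)$ to any $(q,t)$ with $t\ne q$. For $t\neq q$, one move with $q'=t$ takes $(q,t)$ to any $(q'',q'')$ with $q''\ne t$. So four further moves suffice to reach any type.

\subsection{Intersecting Two Selectors}

Take two families of markers. For each output mode $k$, let $q$ and $q'$ be the other two modes, and proceed as follows.
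\begin{enumerate}
\item At every marker of the first family, run a chain ending in type $(q,q)$. All these chains use the same blocks.
\item At every marker of the second family, run a chain ending in type $(q',q)$. These chains share a second set of blocks. It is disjoint from the first set, except that the final thin block $I'$ is the same.
\item For each pair of markers, with final states $Z=F_I\Omega F_{I'}^T$ and $\tilde Z=F_{\tilde I}\tilde\Omega F_{I'}^T$, contract the working tensor with $Z\tilde Z^T$. Read the result on the core block of mode $k$.
\end{enumerate}
The vector read in the last step is $F^k\theta^k$, where
\[
\theta_l^k=(G_IWG_{\tilde I})_{ll},\qquad W=\Omega\,G_{I'}\tilde\Omega^T .
\]
Each pair of markers thus gives one tuple $(F^1\theta^1,F^2\theta^2,F^3\theta^3)$.

\begin{lemma}\label{lem:search3}
This procedure is a search.
\end{lemma}
\begin{proof}
There are $O(\log n)$ blocks and $2\nu\lesssim\sqrt{rn^\eta}$ markers. The number of measurements is
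\[
O(\log n)(s\beta^2+\nu s\beta)+3\nu^2s\lesssim rsn^\eta,
\]
because $\beta\le\sqrt r$. It remains to check item 3 of Definition \ref{def:search}.

Fix $i$ and $k$. Condition on which marker is the first good one for $i$ in each family, and consider that pair. Normalize $\Omega$ and $\tilde\Omega$ as in Lemma \ref{lem:selector}, and scale $W$ and $\theta^k$ accordingly. The two selectors are independent. Write $\Omega=e_ie_i^T+O$ and $\tilde\Omega=e_ie_i^T+\tilde O$.

Changing the signs of columns of $F_{I_3}$ in the last move conjugates $O$ by a diagonal sign matrix. So $\E\,O^TO$ is diagonal, and the same holds for $\tilde O$. By Lemma \ref{lem:selector},
\[
\E\|O\tilde O^T\|_F^2=\sum_l\E\|Oe_l\|^2\ \E\|\tilde Oe_l\|^2\lesssim n^{-2\eta}+r\xi^2\lesssim n^{-\eta}.
\]
Also $\E\|Oe_i\|^2+\E\|\tilde Oe_i\|^2\lesssim n^{-\eta}$. Hence $V=\Omega\tilde\Omega^T$ satisfies $\E\|V-e_ie_i^T\|_F^2\lesssim n^{-\eta}$.

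Next, Lemma \ref{lem:gram}(a) gives $\E(W-V)_{ll'}^2\le C\,\E H_l(\Omega)\,\E H_{l'}(\tilde\Omega)/\beta$. Therefore
\[
\sum_l\E(W-V)_{ll}^2\lesssim\frac{1+r\xi^2}\beta\lesssim n^{-\eta},\qquad
\E\|W\|_F^2\lesssim1+\frac{(\xi r)^2}\beta\lesssim\frac r\beta .
\]
Finally, expand $G_I$ and $G_{\tilde I}$ around $I_r$. Given $W$, the same lemma yields
\[
\E(\theta_l^k-W_{ll})^2\le C\big(H_l(W)/s+\|W\|_F^2/s^2\big).
\]
The sum over $l$ has expectation $\lesssim(r/s^2)(r/\beta)=\rho^2/\beta\le n^{-\eta}$. Altogether $\E\|\theta^k-e_i\|^2\lesssim n^{-\eta}$. The same pair of markers serves all three output modes, so Markov's inequality finishes the proof.
\end{proof}

Lemma \ref{lem:search3} and Proposition \ref{prop:meta} give our first main result.

\begin{theorem}\label{thm:third}
Let $K\in\{3,4\}$ and $\varepsilon>0$, and let $\vX$ be drawn from \eqref{eq:model} with $n\le r\le n^{6/5-\varepsilon}$. With high probability, Algorithm \ref{alg} recovers $\vX$ and its rank one terms exactly in polynomial time. It makes $Knr+O(n^{1-c}r)$ separable measurements in $O(\log n)$ rounds, where $c=c(\varepsilon)>0$.
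\end{theorem}

\begin{remarks}\leavevmode
\begin{enumerate}
\item The model has $r(Kn-K+1)$ free parameters, so the algorithm uses $1+o(1)$ measurements per parameter.
\item No adaptive algorithm can use fewer than $nr$ measurements, whatever its running time. If all factors outside the first mode are revealed, then $\vX$ is an injective linear function of $nr$ Gaussians. Fewer than $nr$ measurements leave them Gaussian on an affine space of positive dimension.
\item Steps 1--4 involve only $o(n)$ coordinates of each factor. The other coordinates enter only through the linear systems of Step 5, and need not be random.
\end{enumerate}
\end{remarks}

\section{Extension to Higher Order Tensors}\label{sec:high}

Now let $\kappa=j^2+1$ with $j\ge2$. A group of $j$ modes has room for $r$ independent weights, which makes the moves simpler. Put $d=\lceil1/\xi\rceil$, so that $rn^\eta\le d^j\le2^jrn^\eta$ and $n^\eta\le d\le s$. A \emph{state} on a set $S$ of $j$ modes is a known tensor
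\[
\bm Z=\sum_l\omega_l\bigotimes_{k\in S}F_{I_k}e_l ,
\]
where the $I_k$ are blocks of size $d$ on which $\omega$ does not depend. Its coefficient matrix is $\Omega=\diag(\omega)$.

Let $S'$ be a set of $j$ modes disjoint from $S$. Contract the working tensor with $\bm Z$, fix all indices outside $S\cup S'$ at the marker $b$, and read the result on new blocks of size $d$ in the modes of $S'$. This takes $d^j$ measurements. It gives a state on $S'$ with
\[
\omega'=\Lambda G\omega,
\]
where $G$ is the entrywise product of the $G_{I_k}$, and $\lambda$ is the multiplier of the fixed modes. By Lemma \ref{lem:gram}(b) this is a move, with $\zeta\lesssim1/d+r/d^j\lesssim n^{-\eta}$.

Fix disjoint sets $S_1,S_2$ of $j$ modes. A chain starts by reading a state on $S_1$, with all other indices fixed at $b$. It then makes $J$ moves back and forth between $S_1$ and $S_2$. Its principal multiplier comes from the remaining $(j-1)^2\ge1$ modes. At most two further moves reach any set of $j$ modes. Indeed, two intersecting sets cover at most $2j-1$ modes and leave at least $j^2-2j+2\ge j$ uncovered.

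Take $j$ families of markers. For each output mode $k$, split the other $j^2$ modes into $j$ sets of size $j$, and end the chains of the $f$th family on the $f$th set. Chains with the same family and output mode share their blocks, and all other blocks are disjoint. For each choice of one marker per family, contract the working tensor with the $j$ final states, and read the result on the core block of mode $k$.

\begin{lemma}\label{lem:searchK}
This procedure is a search.
\end{lemma}
\begin{proof}
There are $O(\log n)$ blocks, $j\nu\lesssim d$ markers and $\nu^j\lesssim rn^\eta$ tuples. The number of measurements is $O(\nu d^j\log n)+\kappa\nu^js\lesssim rsn^\eta$.

The vector read in mode $k$ is $F^k\theta^k$ with $\theta_l^k=\prod_{f=1}^jz_l^f$. Here $z^f=G\omega$ is formed from the final state of the $f$th chain. This is one more move, with multiplier $1$, so $\diag(z^f)$ is a selector.

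Fix $i$, condition on the first good marker in each family, and normalize as in Lemma \ref{lem:selector}. The vectors $z^f$ are independent. They satisfy $\E z_i^f=1$, $\E(z_i^f-1)^2\lesssim n^{-\eta}$, and $\E(z_l^f)^2\lesssim\xi$ for $l\ne i$. Hence
\[
\E\|\theta^k-e_i\|^2\lesssim n^{-\eta}+r\xi^j\lesssim n^{-\eta}.
\]
Markov's inequality and a union bound over $k$ finish the proof.
\end{proof}

Combining this with Proposition \ref{prop:meta}, we obtain the following.

\begin{theorem}\label{thm:high}
Let $K\ge5$ and $\varepsilon>0$, and let $\vX$ be drawn from \eqref{eq:model} with $n\le r\le n^{\lfloor\sqrt{K-1}\rfloor-\varepsilon}$. With high probability, Algorithm \ref{alg} recovers $\vX$ and its rank one terms exactly in polynomial time. It makes $Knr+O(n^{1-c}r)$ separable measurements in $O(\log n)$ rounds, where $c=c(K,\varepsilon)>0$.
\end{theorem}

At the top of this range the number of measurements is $r^{1+O(1/\sqrt K)}$. For large $K$ this is nearly the square root of the non-adaptive barrier that we prove next.

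\section{Non-Adaptive Measurements}\label{sec:nonadaptive}

Let $N=n^K$, and let $\mathcal L:\R^N\to\R^m$ be any linear map. For a polynomial map $f:\R^m\to\R^N$, define the relative error
\[
\err(f,\mathcal L)=\frac{\E\|f(\mathcal L\vX)-\vX\|_F^2}{\E\|\vX\|_F^2},\qquad \E\|\vX\|_F^2=rN .
\]
The zero estimator has error $1$. The coefficients of $f$ may depend arbitrarily on $\mathcal L$, so lower bounds for fixed designs also apply to random ones.

\subsection{A Lower Bound for Every Design}

We may assume that $\mathcal L$ has orthonormal rows. Write $\vX=\sum_ix_i$, where the $x_i$ are independent copies of a Gaussian rank one tensor $x$. Put $z=\mathcal Lx$, $z_i=\mathcal Lx_i$ and $y=\sum_iz_i$. Both $x$ and $z$ are centered and isotropic. We will construct a tensor $\vU$ of small variance that has the same correlation as $\vX$ with every polynomial in $y$ of degree at most $D$.

Let $\Pi$ be the orthogonal projection, in $L^2$ of the law of $x$, onto the span of $1$ and the coordinates of $z$. Define functions $\ell_k(x)$ and $h_k(x)$ with values in $(\R^m)^{\otimes k}$ by $\ell_1=h_1=z$ and, for $k\ge2$,
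\begin{equation}\label{eq:rec}
q_k=\sum_{p=2}^k\frac1{p!}\sum_{k_1+\dots+k_p=k}\ell_{k_1}\otimes\cdots\otimes\ell_{k_p},\qquad
\ell_k=-\Pi q_k,\qquad h_k=\ell_k+q_k .
\end{equation}
Here all $k_i\ge1$, and $\Pi$ acts on each coordinate. Let $g_k$ be the symmetrization of the $k$-linear map
\[
(\mu_1,\dots,\mu_k)\ \mapsto\ \E\big[x\,\langle h_k(x),\mu_1\otimes\cdots\otimes\mu_k\rangle\big]\in\R^N .
\]
For $D\le r$, put
\[
\vU=r\sum_{k=1}^D\binom rk^{-1}\sum_{i_1<\dots<i_k}g_k(z_{i_1},\dots,z_{i_k}).
\]

\begin{lemma}\label{lem:cert}
For every polynomial $f$ of degree at most $D$, we have $\E[(\vX-\vU)f(y)]=0$.
\end{lemma}
\begin{proof}
We work with formal power series in $\mu\in\R^m$. Let $\ell(x)=\sum_k\langle\ell_k(x),\mu^{\otimes k}\rangle$. Then $e^{\ell(x)}=1+\sum_k\langle h_k(x),\mu^{\otimes k}\rangle$. Since $\Pi h_k=0$ for $k\ge2$,
\[
\E e^{\ell(x)}=1,\qquad \E[ze^{\ell(x)}]=\mu,\qquad \E[xe^{\ell(x)}]=\sum_{k\ge1}g_k(\mu,\dots,\mu).
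\]
By independence,
\[
\E\Big[(\vX-\vU)\prod_ie^{\ell(x_i)}\Big]=r\sum_{k>D}g_k(\mu,\dots,\mu).
\]
The coordinates of each $\ell_k$ lie in the range of $\Pi$. So $\ell(x)=\theta_0(\mu)+\langle\theta(\mu),z\rangle$ for deterministic series $\theta_0$ and $\theta$, and the product above equals $e^{r\theta_0(\mu)}e^{\langle\theta(\mu),y\rangle}$. Moreover $\theta(\mu)$ is $\mu$ plus terms of higher order, so it is an invertible change of variables. Hence $\E[(\vX-\vU)e^{\langle\theta,y\rangle}]$, as a series in $\theta$, has no terms of degree at most $D$. This is the claim.
\end{proof}

\begin{lemma}\label{lem:coef}
We have $\|g_1\|_F^2=m$, and $\|g_k\|_F^2\le\sqrt N\,\big(16(2D)^{2K}\sqrt m\big)^k$ for $k\le D$.
\end{lemma}
\begin{proof}
The first claim holds because $g_1=\mathcal L^T$. For a vector valued function $\phi$ of $x$, put
\[
\|\phi\|_\diamond=\big(\E\langle\phi(x),\phi(x')\rangle^2\big)^{1/4},
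\]
where $x'$ is an independent copy of $x$. This is the Schatten $4$-norm of the operator $\psi\mapsto\E[\psi\phi]$ on $L^2$. So it is a norm, and $\|\Pi\phi\|_\diamond\le\|\phi\|_\diamond$. Also $\|z\|_\diamond=m^{1/4}$.

Suppose that $\phi_1,\dots,\phi_p$ have coordinates in the range of $\Pi$, and that $p\le D$. Each kernel $\langle\phi_a(x),\phi_a(x')\rangle$ is a Gaussian polynomial of degree at most $2K$. Put $\gamma=(2D)^{K/2}$. H\"older's inequality and \eqref{eq:gauss} give
\[
\|\phi_1\otimes\cdots\otimes\phi_p\|_\diamond^2\le\prod_a\big\|\langle\phi_a(x),\phi_a(x')\rangle\big\|_{L^{2p}}\le\prod_a\big(\gamma\|\phi_a\|_\diamond\big)^2 .
\]
Let $w=(4\gamma^2m^{1/4})^{-1}$ and $S_k=\sum_{a\le k}\gamma\|\ell_a\|_\diamond w^a$. Then $S_1=1/(4\gamma)$, and \eqref{eq:rec} gives
\[
S_{k+1}\le\frac1{4\gamma}+\gamma\big(e^{S_k}-1-S_k\big)\qquad(k<D).
\]
Since $e^t-1-t\le t^2$ on $[0,1]$, induction yields $S_k\le1/(2\gamma)$. Hence $\|h_k\|_\diamond w^k\le e^{S_D}-1\le1$ for $k\le D$. By Cauchy--Schwarz,
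\[
\|g_k\|_F^2\le\E\big[\langle x,x'\rangle\langle h_k(x),h_k(x')\rangle\big]\le\sqrt N\,\|h_k\|_\diamond^2\le\sqrt N\,w^{-2k}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\vX$ be drawn from \eqref{eq:model}, let $1\le D\le r$, and put $A_D=16D(2D)^{2K}$. For every linear map $\mathcal L$ with $m\le N$ rows and every polynomial map $f$ of degree at most $D$,
\begin{equation}\label{eq:lower}
\err(f,\mathcal L)\ \ge\ 1-\frac mN-\frac r{\sqrt N}\sum_{k=2}^D\left(\frac{A_D\sqrt m}r\right)^k .
\end{equation}
In particular, if $n\le r\le n^{K/2}$, $m\le r^{2-\varepsilon}$ and $D\le r^{\varepsilon/(20K)}$, then $\err(f,\mathcal L)\ge1-o(1)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:cert},
\[
\E\|f(y)-\vX\|_F^2=rN-2\,\E\langle f(y),\vU\rangle+\E\|f(y)\|_F^2\ge rN-\E\|\vU\|_F^2 .
\]
The terms of $\vU$ are multilinear in distinct sets of independent centered vectors, so they are orthogonal. Thus $\E\|\vU\|_F^2=r^2\sum_{k\le D}\|g_k\|_F^2/\binom rk$. Lemma \ref{lem:coef} and the bound $\binom rk\ge(r/D)^k$ give \eqref{eq:lower}.

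Under the last hypotheses, $m/N\le r^{-\varepsilon}$ and $A_D^2=O(r^{\varepsilon/4})$. The sum is then at most twice its first term. So the last term of \eqref{eq:lower} is at most $2A_D^2m/(r\sqrt N)\le2A_D^2r^{-\varepsilon}=o(1)$.
\end{proof}

\subsection{A Matching Design}

The bound \eqref{eq:lower} is attained, degree by degree, by reading fixed sets of entries.

\begin{theorem}\label{thm:sharp}
Let $K=3$ and $n\le r\le n^{3/2-\varepsilon}$. Fix $D=3^h$ with $h\ge1$, and put $m_D=r^{2-2/D}n^{3/D}$.
\begin{enumerate}
\item[(a)] If $m/m_D\to0$, then $\err(f,\mathcal L)\ge1-o(1)$ for every design of $m$ measurements and every $f$ of degree at most $D$.
\item[(b)] If $m/m_D\to\infty$, then some fixed set of at most $m$ entries and some explicit $f$ of degree $D$ achieve $\err(f,\mathcal L)=o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $m/N\le m/m_D\to0$. If $m\le r^2$, the last term of \eqref{eq:lower} is $O(r/\sqrt N)=o(1)$. Otherwise it is $O\big((r/\sqrt N)(\sqrt m/r)^D\big)=O\big((m/m_D)^{D/2}\big)=o(1)$.

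(b) Let $\omega\to\infty$ slowly, so that $\omega\le\log n$ and $8D\omega^2m_D\le m$. Put $R=(\omega r)^2$ and $\chi=n^3/R\ge n^\varepsilon$.

\emph{The network.} We build a connected graph in which each vertex meets one edge of each of the colors $1,2,3$. Every edge has a size, and the \emph{volume} of a vertex is the product of its three sizes. Start with one vertex and three dangling edges of size $n$. Its volume is $R\chi$.

A vertex with sizes $d_1,d_2,d_3$ and volume $R\chi'$ can be replaced by a triangle as follows. Corner $k$ keeps the old edge of color $k$. The side opposite corner $k$ has color $k$ and size $d_k/\chi'^{1/3}$. The three sides then have product $R$, and each corner has volume $R\chi'^{1/3}$.

Replace every vertex, and repeat this $h$ times. We obtain $D$ vertices of volume $R\chi^{1/D}\le\omega^2m_D$. Each internal edge has size at most $n/\chi^{1/D}=o(n)$. It follows that any two sides of a triangle have product at least $R/n\ge\omega r$, and that each side has size at least $R/n^2\ge\omega^2$.

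We claim that for every partition of the vertices into $c$ classes,
\begin{equation}\label{eq:cut}
\prod_{e\text{ cut}}d_e\ \ge\ (\omega r)^{c-1}.
\end{equation}
Argue by induction on single replacements. If the newest triangle meets $c'$ classes, its cut sides have product at least $(\omega r)^{c'-1}$. Merging those classes gives a partition of the previous graph into $c-c'+1$ classes, and cuts no new edge. This proves \eqref{eq:cut}.

\emph{The estimator.} Round the sizes up. Give each internal edge $e$ its own block, of size $d_e$ and in the mode given by its color. Let $G^e$ be the Gram matrix of the factors on this block, divided by $d_e$. Give the dangling edges all of $[n]$. At each vertex, read the corresponding subtensor. This takes at most $8D\omega^2m_D\le m$ entries.

Estimate by zero the $o(n^3)$ entries that have an index in some block. For the other entries, contract the network along its internal edges, dividing by $d_e$ at each edge. This is a polynomial of degree $D$, equal to
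\[
\hat\vX_{a_1a_2a_3}=\sum_{\phi:\,\text{vertices}\to[r]}\ \prod_{k=1}^3u^k_{\phi(v_k)}(a_k)\prod_{e=vv'}G^e_{\phi(v)\phi(v')},
\]
where $v_k$ carries the dangling edge of color $k$.

Since every $d_e\to\infty$, the constant labelings $\phi$ contribute $\vX_{a_1a_2a_3}$ up to mean square error $o(r)$. Consider two non-constant labelings. By sign symmetry, their terms are uncorrelated unless they cut the same edges and put the same unordered pair of labels on each cut edge. In that case the expected product is $O\big(\prod_{e\text{ cut}}d_e^{-1}\big)$. Since the graph is connected, the two labelings also use the same set of labels, so each $\phi$ has at most $D^D$ such partners. There are $O(r^c)$ labelings with $c$ distinct labels. By \eqref{eq:cut}, the non-constant part has second moment
\[
O\Big(\sum_{c=2}^Dr^c(\omega r)^{1-c}\Big)=O(r/\omega)=o(r).
\]
Each entry of $\vX$ has variance $r$, so the relative error is $o(1)$.
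\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item For large $D$, the exponent of $r$ in $m_D$ approaches $2$. Thus constant degree polynomials already match the sample exponent of the best known non-adaptive algorithms, and raising the degree to $r^{o(1)}$ gains nothing in that exponent.
\item For $K=3$ and $r$ near $n^{6/5}$, adaptive recovery uses about $n^{11/5}$ measurements and the non-adaptive barrier is about $n^{12/5}$. For $K=5$ and $r$ near $n^2$, the two counts are about $n^3$ and $n^4$.
\end{enumerate}
\end{remarks}

\section{Conclusion and Future Directions}\label{sec:conc}

Random tensors of rank polynomially larger than their dimension can be recovered efficiently from $1+o(1)$ separable measurements per parameter, using logarithmically many rounds. Without adaptivity, low-degree estimators need $r^{2-o(1)}$ measurements under every design. The following questions remain open.

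\begin{enumerate}
\item \textbf{Larger ranks:} The exponents $\alpha_K$ fall short of the decomposition threshold $K/2$. We do not know how far order-optimal adaptive recovery extends.
\item \textbf{Rounds:} One round meets the barrier and $O(\log n)$ rounds avoid it. What can be done with a constant number of rounds?
\item \textbf{Weaker assumptions:} Our algorithm is analyzed for noiseless measurements of Gaussian components with equal weights. Noise, widely varying weights and smoothed factors are not covered.
\item \textbf{Completion:} Our adaptive measurements are contractions. Can adaptively chosen \emph{entries} also beat $r^2$?
\end{enumerate}

\end{document}
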